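# Neural reduced models need exactly min{N, 2d+2} states in the worst case over d-dimensional input sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Regazzoni, Dedè and Quarteroni proved that a system of $N$ Ordinary Differential Equations (ODEs) with time-dependent inputs can be approximated by a model based on Artificial Neural Networks (ANNs) with the same number $N$ of states. We determine how far this number can be lowered, on a finite time interval and for inputs with values in a compact set $U$. Let $K$ be a compact set of inputs in $L^1$ with zero $(d+1)$-dimensional Hausdorff measure. We prove that ANN models with $2d+2$ states approximate every continuous causal input-output map uniformly on $K$. If $U$ contains a segment, the worst-case number of states for $N$-state ODE models on such sets is exactly $\min\{N,2d+2\}$. For ODE models, a single pair of ANNs with $2d+2$ states also serves all $d$-parameter input families with a given Lipschitz bound: on each family it is uniformly accurate with high probability over a random initial state. If the output must be part of the state, $\max\{N_y,2d+3\}$ states suffice on $K$, where $N_y$ is the number of outputs. We give no bound on the number of neurons.

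**Keywords:** Model order reduction; Differential equations; Artificial neural networks; Universal approximation; Hausdorff dimension

## 1. Introduction

In optimization, control and uncertainty quantification, one differential model is simulated for many input signals. Model Order Reduction (MOR) seeks to replace this *high-fidelity* (HF) model by one with few state variables. A basic question is how few of them are compatible with an arbitrarily small error.

A typical HF model, with input $u(t)\in U\subset\mathbb R^{N_u}$, state $X(t)\in\mathbb R^N$ and output $y(t)\in\mathbb R^{N_y}$, reads

$$\dot X=F(X,u),\qquad X(0)=X_0,\qquad y=G(X),\qquad t\in[0,T]. \tag{1}$$

Regazzoni, Dedè and Quarteroni ([1]) learn from input-output data a reduced model

$$\dot x=f(x,u),\qquad x(0)=x_0,\qquad \tilde y=g(x),\qquad x(t)\in\mathbb R^n, \tag{2}$$

where $f$ and $g$ are ANNs. Their main theorem ([1, Propositions 3 and 4]) states that, for compact $U$, ANN models with $n$ states are dense among ODE models with $n$ states. Applied to (1), it requires $n=N$, and so it guarantees no reduction. Their experiments, in contrast, use a few states for HF models with up to several thousands.

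### 1.1. Universal approximation of dynamical systems

Approximation of ODE models by recurrent networks on finite time intervals follows from the density of ANNs ([2]) and from the Gronwall lemma ([3,4]). Under stability assumptions it extends to infinite intervals ([5]). General causal maps can be approximated by bilinear systems ([6]), linear systems with polynomial readout ([7]), neural oscillators ([8]) and contracting recurrent networks ([9]). In these theorems the number of states is allowed to grow with the accuracy. The discrete-time networks of [10] have bounded width, but their depth, and hence their total state, is unbounded.

### 1.2. Bounds on the reduced dimension

For problems with Lipschitz dependence on $p$ parameters, autoencoders need at most $2p+1$ latent variables in the stationary case ([11]) and $2p+3$ in the time-dependent case ([12]). Lower bounds follow from the Borsuk–Ulam theorem ([11]). These results compress snapshots; they do not provide an equation (2) which computes the latent variables from the current value of the input. The approximation theorems for latent dynamics in [13–15] start from a *perfect embedding assumption*, which postulates an exact low-dimensional representation.

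The closest results come from embedding theory. If the input is an observation of a flow on a compact $p$-dimensional manifold, observability conditions characterize when a contracting recurrent network embeds this manifold into $\mathbb R^{2p+1}$ ([9]). A compact set of box-counting dimension $D$ is embedded by more than $2D$ generic linear functionals ([16,17]). For Lipschitz families with $d$ parameters, this already suggests using $2d+1$ integrators and a clock. However, such linear embedding theorems are false for the Hausdorff dimension (see Kan's example in [16]), and they do not show that the count is necessary.

### 1.3. Original contributions and outline

Let $U$ be compact, let $d\ge0$ be an integer, and let $K$ be a compact set of inputs in $L^1$ with zero $(d+1)$-dimensional Hausdorff measure. We prove the following results, where every optimality statement assumes that $U$ contains a nondegenerate segment.

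- **The number of states** (Theorem 1). ANN models with $2d+2$ states approximate uniformly on $K$ every continuous causal model, whether or not it comes from an ODE. For $N$-state ODE models, the worst-case number of states is exactly $\min\{N,2d+2\}$, for all $N_u,N_y\ge1$.
- **Arbitrary inputs** (Theorem 2). For an ODE model, the ANNs can be built without knowing the input set. One pair $(f,g)$ with $2d+2$ states is uniformly accurate on each $d$-parameter family with a given Lipschitz bound, for all but a small fraction of the initial states in a fixed finite list. The number $2d+2$ is again optimal.
- **Output inside the state** (Theorem 3). In [1, Sec. 2.4.2] a local argument suggests that little is lost by forcing the first $N_y$ states to be the outputs. We prove that $\max\{N_y,2d+3\}$ states then suffice on $K$. This number is optimal for $N_y\ge2d+2$, and exceeds the optimal one by at most one otherwise.

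Either a restriction on the inputs or a probability of failure is unavoidable: with one initial state and all inputs, the value $n=N$ of [1] cannot be lowered in general (Proposition 6).

We use several known ideas. The majority among $2d+1$ shifted grids is that of Kolmogorov and Ostrand ([18,19]). Digit encodings and medians are used for feed-forward networks in [20] and [21], respectively. Clocked phases and rounding are standard in the simulation of discrete machines by ODEs ([22,23]). The lower bound adapts Flores' proof of the van Kampen–Flores theorem (see [24]).

Sec. 2 introduces the setting. In Sec. 3 we build the reduced model. In Sec. 4 we prove the lower bound and the three theorems, and in Sec. 5 we discuss their limits.

## 2. Models and input sets

We fix $T>0$ and a nonempty compact set $U\subset\mathbb R^{N_u}$. The symbol $|\cdot|$ denotes the maximum norm of a vector.

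### 2.1. The dynamical model

Let $\mathcal U$ be the set of measurable inputs $u:[0,T]\to U$, with the distance $\|u-v\|_1=\int_0^T|u-v|\,dt$. Let $\mathcal Y=C^0([0,T];\mathbb R^{N_y})$, with the supremum norm. A *model* on $\mathcal V\subseteq\mathcal U$ is a map $\varphi:\mathcal V\to\mathcal Y$ which is causal: for all $t\in[0,T]$,

$$u=v\ \text{ a.e. on }[0,t]\quad\Longrightarrow\quad(\varphi u)(t)=(\varphi v)(t). \tag{3}$$

For $t=0$, this says that all outputs have a common initial value $y_0$. We set

$$\|\varphi\|_{\mathcal V}=\sup_{u\in\mathcal V}\ \sup_{t\in[0,T]}|(\varphi u)(t)|.$$

When $\mathcal V$ is the set of continuous inputs, these are the models and the norm of [1]. All our lower bounds use continuous inputs only.

### 2.2. Models described by ODEs and by ANNs

Let $\mathcal F_n$ be the set of continuous maps $f:\mathbb R^n\times U\to\mathbb R^n$ which are Lipschitz in $x$ uniformly in $u$, and let $\mathcal G_n=C^0(\mathbb R^n;\mathbb R^{N_y})$. For $f\in\mathcal F_n$, Eq. (2) has a unique absolutely continuous solution $x(t;u)$. By the Gronwall lemma, it is bounded and Lipschitz in $t$, uniformly in $u\in\mathcal U$.

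For $g\in\mathcal G_n$, we denote the resulting model by $\varphi_{f,g,x_0}$, and the class of these models by $\Phi_n$, where $n\ge1$. Adding an idle state shows that $\Phi_n\subseteq\Phi_{n+1}$.

By ANN we mean a network with one hidden layer and activation $\tanh$. ANNs are Lipschitz, and they approximate continuous functions uniformly on compact sets ([2]). An *ANN model* is a model $\varphi_{f,g,x_0}$ in which $f$ and $g$ are ANNs. We need the theorem of [1] in the following form.

**Proposition 1.** *Let $f\in\mathcal F_n$, $g\in\mathcal G_n$, $\varepsilon>0$, and let $S\subset\mathbb R^n$ be finite. There are ANNs $\hat f,\hat g$ such that, for every $x_0\in S$, both $\varphi_{\hat f,g,x_0}$ and $\varphi_{\hat f,\hat g,x_0}$ are within $\varepsilon$ of $\varphi_{f,g,x_0}$ in the norm $\|\cdot\|_{\mathcal U}$.*

**Proof.** Let $L$ be a Lipschitz constant of $f$. Let $E$ be a closed ball containing the 1-neighborhood of all trajectories starting in $S$. If $|f-\hat f|\le\kappa$ on $E\times U$, the Gronwall lemma gives $|x-\hat x|\le\kappa Te^{LT}$ as long as $\hat x$ stays in $E$. For $\kappa Te^{LT}<1$ this holds on all of $[0,T]$. We conclude by the uniform continuity of $g$ on $E$ and the density of ANNs. $\square$

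### 2.3. The dimension of the input sets

We write $\mathcal H^{d+1}(K)=0$ if $K$ has countable covers whose diameters $r_\alpha$ make $\sum_\alpha r_\alpha^{d+1}$ arbitrarily small. This holds whenever the Hausdorff dimension of $K$ is less than $d+1$.

We call a collection $\mathscr K$ of subsets of $\mathcal U$ *$d$-thin* if for every $\kappa>0$ there is $J(\kappa)<\infty$ such that each $K\in\mathscr K$ is a union of at most $J(\kappa)$ sets whose diameters satisfy $\sum_\alpha r_\alpha^{d+1}\le\kappa$. We use two examples.

- **(E1)** A single compact set $K$ with $\mathcal H^{d+1}(K)=0$. Indeed, we can slightly enlarge the sets of a cover to open sets, extract a finite subcover, and intersect it with $K$.
- **(E2)** The images of all $\Lambda$-Lipschitz maps $[0,1]^d\to\mathcal U$, for fixed $\Lambda$. Splitting the cube into $j^d$ equal cubes gives a sum at most $\Lambda^{d+1}/j$. For $d=0$, these images are all the single inputs.

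The parameters in (E2) may be amplitudes and frequencies, or the switching times of step inputs.

### 2.4. Dependence of the output on the past input

We treat two kinds of HF model together.

- **(A1)** $\mathcal V\subset\mathcal U$ is compact and $\varphi$ is a continuous model on $\mathcal V$.
- **(A2)** $\mathcal V=\mathcal U$ and $\varphi\in\Phi_N$ for some $N$.

In both cases the outputs are uniformly bounded and equicontinuous. Case (A1) includes models that are continuous for the supremum norm on a compact subset of $C^0([0,T];U)$, since the two topologies agree on such a set.

Given functions $\rho_1,\dots,\rho_m:U\to[0,1]$, we define

$$A_i(t;u)=\int_0^t\rho_i(u(s))\,ds,\qquad D_t(u,v)=\max_i\ \max_{0\le s\le t}|A_i(s;u)-A_i(s;v)|.$$

The next statement is a form of the classical weak continuity of input-output maps (see e.g. [6]).

**Proposition 2.** *Assume (A1) or (A2), and let $\varepsilon>0$. There are Lipschitz functions $\rho_1,\dots,\rho_m:U\to[0,1]$ and $\eta>0$ such that, for all $u,v\in\mathcal V$ and $t\in[0,T]$,*

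$$D_t(u,v)\le\eta\quad\Longrightarrow\quad|(\varphi u)(t)-(\varphi v)(t)|\le\varepsilon. \tag{4}$$

**Proof.** Assume (A1), and let the $\rho_i$ be the coordinates of $u$, affinely rescaled into $[0,1]$. If (4) fails for every $\eta$, there are $t_j,u_j,v_j$ with $D_{t_j}(u_j,v_j)\to0$ whose outputs at $t_j$ differ by more than $\varepsilon$. A subsequence converges to some $(t,u,v)$. Then $A_i(s;u)=A_i(s;v)$ for all $i$ and $s<t$, so $u=v$ a.e. on $[0,t]$. By continuity, $|(\varphi u)(t)-(\varphi v)(t)|\ge\varepsilon$, which contradicts (3).

Assume (A2), with $\varphi$ given by (1). Let $E$ be a closed ball containing all trajectories, let $|F|\le C$ on $E\times U$, and let $L$ be a Lipschitz constant of $F$. Given $\kappa>0$, uniform continuity provides points $\bar u_i\in U$ and a Lipschitz partition of unity $\rho_1,\dots,\rho_m$ on $U$ such that

$$\Big|F(X,u)-\sum_i\rho_i(u)F(X,\bar u_i)\Big|\le\kappa\qquad\text{on }E\times U.$$

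Each function $s\mapsto F(X(s;v),\bar u_i)$ is bounded by $C$ and is $LC$-Lipschitz. Integration by parts therefore gives, for $t'\le t$,

$$\Big|\int_0^{t'}\big[F(X(s;v),u(s))-F(X(s;v),v(s))\big]ds\Big|\le2\kappa T+mC(1+LT)D_t(u,v).$$

By the Gronwall lemma, $|X(t;u)-X(t;v)|$ is at most $e^{LT}$ times the right-hand side. Since $G$ is uniformly continuous on $E$, we obtain (4) by choosing first $\kappa$ and then $\eta$. $\square$

## 3. Model reduction strategy

In this section we assume (A1) or (A2). We fix $\varepsilon$, the functions $\rho_i$ and the number $\eta$ of Proposition 2, and a common Lipschitz constant $\ell\ge1$ of the $\rho_i$.

The reduced model consists of a clock and $2d+1$ scalar *registers*. Each register stores rounded samples of the input as the digits of one real number. A continuous flow cannot round numbers that are too close to a threshold, so each register fails on some inputs. We shift the thresholds so that, on each input of $K$, at most $d$ registers fail.

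### 3.1. Sampling the input

Let $M\ge1$, $h=T/M$, $t_k=kh$ and $I_k=[t_{k-1},t_k]$. We choose Lipschitz probability densities $w_k,\tilde w_k$ on $\mathbb R$, supported in $I_k$, with the support of $w_k$ to the left of that of $\tilde w_k$. Taking for $w_k$ a trapezoid that fills almost all of $I_k$, we can ensure

$$hw_k\le2,\qquad\sum_{k=1}^M\int_{I_k}|hw_k-1|\,dt\le\frac\eta{12}. \tag{5}$$

A register measures only one of the functions $\rho_i$ in each interval. A *pattern* is a sequence $(i_1,\dots,i_M)\in\{1,\dots,m\}^M$. It defines the samples and the estimates

$$q_k(u)=\int_{I_k}w_k(t)\rho_{i_k}(u(t))\,dt\in[0,1],\qquad\hat A_i(t_k;u)=mh\sum_{l\le k,\ i_l=i}q_l(u).$$

We call $u$ *well sampled* if $|\hat A_i(t_k;u)-A_i(t_k;u)|\le\eta/4$ for all $i$ and $k$. Since a rapidly oscillating input can defeat a fixed pattern, we draw the pattern at random.

**Proposition 3.** *Let $K\subseteq\mathcal U$ be a union of $J$ sets of diameter at most $r_0=\eta/(12(2m+1)\ell)$. For a uniformly distributed pattern, the probability that some $u\in K$ is not well sampled is at most $144Jm^2Th/\eta^2$.*

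**Proof.** Fix $u$ and $i$. The variables $mh\,\mathbf 1_{\{i_l=i\}}q_l(u)$, for $l=1,\dots,M$, are independent. They have mean $h\int w_l\rho_i(u)\,dt$ and variance at most $mh^2$. Kolmogorov's maximal inequality gives

$$\mathbb P\Big(\max_k|\hat A_i(t_k;u)-\mathbb E\hat A_i(t_k;u)|>\frac\eta{12}\Big)\le\frac{144\,mTh}{\eta^2}.$$

By (5), $|\mathbb E\hat A_i(t_k;u)-A_i(t_k;u)|\le\eta/12$.

We take a union bound over $i$ and over one representative of each of the $J$ sets. Outside an event of the stated probability, all representatives satisfy $|\hat A_i-A_i|\le\eta/6$ at every $t_k$. By (5), the map $u\mapsto\hat A_i(t_k;u)-A_i(t_k;u)$ is $(2m+1)\ell$-Lipschitz. Passing from a representative to another input of its set thus adds at most $\eta/12$. $\square$

### 3.2. Storing the samples in one state variable

Let $Q\ge1$ and $P\ge2$ be integers, and set $B=4(Q+2)$ and $\gamma=1/P$. Given a pattern and a *shift* $\sigma\in[0,1)$, we call $u$ *$\sigma$-safe* if

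$$\operatorname{dist}\big(Qq_k(u)+\sigma,\ \mathbb Z+\tfrac12\big)\ge\gamma\qquad\text{for }k=1,\dots,M.$$

The flow of $\dot\zeta=-\sin(2\pi\zeta)$ converges to $0$ uniformly on compact subsets of $(-\frac12,\frac12)$. We choose $\lambda>0$ such that its time-$\lambda$ map sends $\{|\zeta|\le(1-\gamma)/2\}$ into $\{|\zeta|\le\gamma/(2B)\}$. The register $z(t;u)$ solves $\dot z=\psi_\sigma(t,z,u)$ with $z(0)=0$, where

$$\psi_\sigma(t,z,u)=\sum_{k=1}^MB^{-k}\Big[w_k(t)\big(Q\rho_{i_k}(u)+\sigma\big)-\lambda\tilde w_k(t)\sin(2\pi B^kz)\Big]. \tag{6}$$

This function is bounded, is Lipschitz in $(t,z,u)$, and vanishes for $t\notin[0,T]$.

**Proposition 4.** *Let $h\le\eta/4$ and $Q\ge4mT/\eta$. For every pattern and shift $\sigma$ there is a continuous map $g_\sigma:\mathbb R^2\to\mathbb R^{N_y}$ such that*

$$|g_\sigma(t,z(t;u))-(\varphi u)(t)|\le2\varepsilon$$

*for all $t\in[0,T]$ and all $u\in\mathcal V$ which are well sampled and $\sigma$-safe.*

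**Proof.** Call such inputs *good*. We may assume that there is at least one. For a good input, let $b_k\in\{0,\dots,Q+1\}$ be the integer nearest to $Qq_k(u)+\sigma$, and let $c_k=\sum_{l\le k}b_lB^{-l}$. First, we prove by induction that

$$|z(t_k;u)-c_k|\le\tfrac\gamma2B^{-k-1}. \tag{7}$$

This is clear for $k=0$. Assume it for $k-1$, and set $\zeta=B^k(z-c_{k-1})$ on $I_k$. Then $|\zeta(t_{k-1})|\le\gamma/2$. Since $B^kc_{k-1}$ is an integer,

$$\dot\zeta=w_k(t)\big(Q\rho_{i_k}(u)+\sigma\big)-\lambda\tilde w_k(t)\sin(2\pi\zeta).$$

On the support of $w_k$, the variable $\zeta$ increases by $Qq_k(u)+\sigma$. As $u$ is $\sigma$-safe, we then have $|\zeta-b_k|\le\frac12-\gamma+\frac\gamma2=\frac{1-\gamma}2$. On the support of $\tilde w_k$, it moves monotonically towards $b_k$. By the choice of $\lambda$, it ends within $\gamma/(2B)$ of $b_k$. This proves (7). It also shows that $|\zeta|\le Q+2$ on $I_k$, that is,

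$$|z(t;u)-c_{k-1}|\le\tfrac14B^{1-k}\qquad\text{for }t\in I_k. \tag{8}$$

Next, we show that the clock and the register determine the output. Let $u,v$ be good, let $t\in I_k$, and suppose that $|z(t;u)-z(t;v)|<B^{-M}$. By (8), the numbers $c_{k-1}(u)$ and $c_{k-1}(v)$ differ by less than $B^{1-k}$. They are integer multiples of $B^{1-k}$, so they coincide, and so do their digits in base $B$. Hence $|q_l(u)-q_l(v)|\le1/Q$ for $l<k$. As both inputs are well sampled,

$$|A_i(t_l;u)-A_i(t_l;v)|\le\frac\eta2+\frac{mT}Q\le\frac{3\eta}4\qquad\text{for }0\le l<k.$$

The function $A_i(\cdot;u)-A_i(\cdot;v)$ is 1-Lipschitz and $h\le\eta/4$, so $D_t(u,v)\le\eta$. By (4), $|(\varphi u)(t)-(\varphi v)(t)|\le\varepsilon$.

The functions $z(\cdot;v)$ and $\varphi v$ are equicontinuous. Therefore there is $\beta>0$ such that, for good $u,v$ and all $t,t'$,

$$|(t,z(t;u))-(t',z(t';v))|<\beta\quad\Longrightarrow\quad|(\varphi u)(t)-(\varphi v)(t')|\le2\varepsilon. \tag{9}$$

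Finally, let $\mathcal Z\subset\mathbb R^2$ be the bounded set of all points $(t,z(t;u))$ with $u$ good. Choose finitely many points $p_j=(s_j,z(s_j;v_j))$, with $v_j$ good, such that every point of $\mathcal Z$ is within $\beta/2$ of one of them. Define

$$\chi_j(p)=\max\{\beta-|p-p_j|,0\},\qquad g_\sigma(p)=\frac{\sum_j\chi_j(p)\,(\varphi v_j)(s_j)}{\max\{\sum_j\chi_j(p),\ \beta/2\}}.$$

At $p=(t,z(t;u))$ with $u$ good, this is a convex combination of values which, by (9), are within $2\varepsilon$ of $(\varphi u)(t)$. $\square$

### 3.3. Building the reduced model

**Proposition 5.** *Assume (A1) or (A2). Let $\mathscr K$ be a $d$-thin collection of subsets of $\mathcal V$, let $n=2d+2$ and let $\varepsilon,\delta>0$. There are a map $f\in\mathcal F_n$, Lipschitz in $(x,u)$, a map $g\in\mathcal G_n$ and a nonempty finite set $S\subset\mathbb R^n$ such that, for each $K\in\mathscr K$,*

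$$\|\varphi-\varphi_{f,g,x_0}\|_K\le2\varepsilon$$

*for at least $(1-\delta)|S|$ of the states $x_0\in S$.*

**Proof.** Each $K\in\mathscr K$ is a union of at most $J(r_0^{d+1})$ sets of diameter at most $r_0$. We choose $M$ so large that $h\le\eta/4$ and that the probability in Proposition 3 is at most $\delta/2$. We also fix $Q\ge4mT/\eta$. The integer $P$ is chosen below.

A *seed* consists of a pattern and of shifts $\sigma_1,\dots,\sigma_{2d+1}\in\{0,\gamma,\dots,1-\gamma\}$. We draw the seed uniformly, and we first condition on the pattern.

Let $K_\alpha\subset\mathcal U$ have diameter $r_\alpha$. By (5), the set $Qq_k(K_\alpha)$ lies in an interval of length $2Q\ell r_\alpha/h$. The shifts $\sigma$ for which some input of $K_\alpha$ is not $\sigma$-safe thus lie in $M$ arcs of $\mathbb R/\mathbb Z$, each of length at most $2Q\ell r_\alpha/h+2\gamma$. An arc of length $a$ has probability at most $a+\gamma$.

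Now let $K$ be a union of $J$ such sets. By independence, the probability that some $u\in K$ fails to be $\sigma_j$-safe for at least $d+1$ indices $j$ is at most

$$\binom{2d+1}{d+1}M^{d+1}\sum_\alpha\Big(\frac{2Q\ell r_\alpha}h+3\gamma\Big)^{d+1}\le C\Big(\sum_\alpha r_\alpha^{d+1}+J\gamma^{d+1}\Big). \tag{10}$$

Here $C$ depends only on $d,M,Q,\ell,T$. We set $\kappa=\delta/(4C)$, and then choose $P$ so large that $J(\kappa)\gamma^{d+1}\le\kappa$. Since $\mathscr K$ is $d$-thin, each $K\in\mathscr K$ has a decomposition for which (10) is at most $\delta/2$.

Thus, for each $K\in\mathscr K$, a fraction at least $1-\delta$ of the seeds has the following property: every $u\in K$ is well sampled, and is $\sigma_j$-safe for at least $d+1$ indices $j$.

To each seed we associate the model with state $(s,z_1,\dots,z_{2d+1})$, started at zero,

$$\dot s=1,\qquad\dot z_j=\psi_{\sigma_j}(s,z_j,u),\qquad\tilde y=\chi(s)\operatorname*{median}_{1\le j\le2d+1}g_{\sigma_j}(s,z_j). \tag{11}$$

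The median is taken componentwise, and $\chi$ is a continuous function equal to $1$ on $[0,T]$ and to $0$ outside $(-1,T+1)$. If $d+1$ out of $2d+1$ numbers lie in an interval, so does their median. By Proposition 4, the model (11) has error at most $2\varepsilon$ on $K$ whenever the seed has the above property.

It remains to merge these finitely many models. We number the seeds $\omega=1,2,\dots$ and set $s_\omega=(T+2)\omega$. In the model of seed $\omega$, we replace $s$ by $s-s_\omega$ in the expressions for $\dot z_j$ and $\tilde y$. We sum these expressions over $\omega$ and keep the equation $\dot s=1$. This defines $f$ and $g$. For $s\in[s_\omega,s_\omega+T]$, all terms of the other seeds vanish. Hence the initial state $(s_\omega,0,\dots,0)$ reproduces the model of seed $\omega$, and we take for $S$ the set of these states. $\square$

## 4. The number of states of ANN models

In the lower bounds we assume that $U$ contains a segment $\{\bar u+v\,\bar e:\ |v|\le1\}$ with $\bar e\ne0$. We identify inputs in this segment with scalar functions $v:[0,T]\to[-1,1]$. The coordinate $v$ extends to an affine function of $u\in U$.

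### 4.1. A lower bound

**Proposition 6.** *Suppose that $U$ contains a segment. Let $N\ge2$ and $k=\lceil N/2\rceil$. There are a model $\varphi\in\Phi_N$ with affine $F$ and $G$, a number $c>0$ and a set $K$ of continuous inputs, which is a finite union of Lipschitz images of $[0,1]^{k-1}$, such that*

$$\|\varphi-\tilde\varphi\|_K\ge c\qquad\text{for all }\tilde\varphi\in\Phi_{N-1}.$$

**Proof.** It suffices to treat a scalar output, as the other components can be set to zero. We consider the model

$$\dot s=1,\qquad\dot Z_j=-jZ_j+v\quad(1\le j\le N-1),\qquad y=s+\sum_{j=1}^{N-1}Z_j, \tag{12}$$

with zero initial state, and we set $\tau=T/3$.

*The inputs.* The functions $e^{jt}$ are linearly independent on $(0,\tau)$. Hence $v\mapsto Z(\tau;v)$ maps the continuous functions supported in $[0,\tau]$ onto $\mathbb R^{N-1}$. Choose such functions $v_1,\dots,v_{N-1}$ with linearly independent images, and set $v_N=-(v_1+\dots+v_{N-1})$ and $v_0=0$.

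Let $\Delta$ be the set of probability vectors $p=(p_0,\dots,p_N)$ with at most $k$ nonzero entries. We define $v_p=\sum_jp_jv_j$ and $K=\{v_p:p\in\Delta\}$. Since $\Delta$ is a finite union of $(k-1)$-simplices, $K$ has the stated form. After multiplying all $v_j$ by a small constant, we have

$$|v_p(t)|\le1,\qquad|y(t;v_p)-t|\le\tau/4\qquad\text{for }p\in\Delta,\ t\in[0,T]. \tag{13}$$

*Separation of the outputs.* If $p,q\in\Delta$ have disjoint supports, then $Z(\tau;v_p)\ne Z(\tau;v_q)$. Otherwise the numbers $p_j-q_j$, for $1\le j\le N$, would all be equal. Their common value is nonzero, because $p\ne q$ and both vectors have sum one. So $p$ or $q$ would have at least $N>k$ nonzero entries.

For such $p,q$ and $t'\in[\tau,2\tau]$, consider the function of $r\in[0,\tau]$

$$y(2\tau+r;v_p)-y(t'+r;v_q)=2\tau-t'+\sum_je^{-jr}\big(Z_j(2\tau;v_p)-Z_j(t';v_q)\big).$$

If it vanished identically, linear independence would give $t'=2\tau$ and $Z(2\tau;v_p)=Z(2\tau;v_q)$. This would imply $Z(\tau;v_p)=Z(\tau;v_q)$, which we have excluded. The admissible triples $(p,q,t')$ form a compact set, so there is $c_1>0$ such that, for all of them,

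$$\max_{0\le r\le\tau}|y(2\tau+r;v_p)-y(t'+r;v_q)|\ge c_1. \tag{14}$$

*Collision of the reduced states.* Let $\tilde\varphi=\varphi_{f,g,x_0}\in\Phi_{N-1}$ and $e=\|\varphi-\tilde\varphi\|_K$, and assume $e\le\tau/4$. Let $\mathbb S$ be the Euclidean unit sphere of the hyperplane $\{\xi\in\mathbb R^{N+1}:\sum_j\xi_j=0\}$, which has dimension $N-1$. For $\xi\in\mathbb S$ we set

$$a_j(\xi)=\max\{\xi_j-\operatorname{median}(\xi),\,0\},\qquad\alpha(\xi)=\sum_ja_j(\xi).$$

For an even number of entries, the median is the mean of the two central ones, so that it is always a continuous odd function of $\xi$. The vectors $a(\xi)$ and $a(-\xi)$ have disjoint supports, each with at most $k$ elements, and they are not both zero. We define

$$t(\xi)=\frac{2\tau\,\alpha(\xi)}{\max\{\alpha(\xi),\alpha(-\xi)\}},\qquad p(\xi)=\frac{a(\xi)}{\alpha(\xi)},\qquad H(\xi)=x\big(t(\xi);v_{p(\xi)}\big).$$

When $\alpha(\xi)=0$, we let $p(\xi)$ be any element of $\Delta$. The state $x(t;v_p)$ is continuous in $(t,p)$ and tends to $x_0$ as $t\to0$, uniformly in $p$. Hence $H:\mathbb S\to\mathbb R^{N-1}$ is continuous.

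By the Borsuk–Ulam theorem ([24]), $H(\xi)=H(-\xi)$ for some $\xi$. Exchanging $\xi$ and $-\xi$ if necessary, we have $t(\xi)=2\tau$. With $p=p(\xi)$, $q=p(-\xi)$ and $t'=t(-\xi)$, this reads

$$x(2\tau;v_p)=x(t';v_q).$$

The corresponding HF outputs differ by at most $2e$. By (13), $2\tau-t'\le2e+\tau/2\le\tau$. Thus $t'\ge\tau$; in particular $\alpha(-\xi)>0$, and $p,q$ have disjoint supports.

Both inputs vanish after time $\tau$. By uniqueness, $x(2\tau+r;v_p)=x(t'+r;v_q)$ for $0\le r\le\tau$, and (14) gives $c_1\le2e$. The claim follows with $c=\min\{\tau/4,c_1/2\}$. $\square$

### 4.2. Approximation on a prescribed input set

**Theorem 1.** *Let $U$ be compact and let $d\ge0$ be an integer.*

*(a) Let $K\subset\mathcal U$ be compact, with $\mathcal H^{d+1}(K)=0$. Every continuous model on $K$ is a limit, in the norm $\|\cdot\|_K$, of ANN models with $2d+2$ states.*

*(b) Suppose that $U$ contains a segment, and let $N\ge1$. The smallest $n\ge1$ such that, for every $K$ as in (a), every model in $\Phi_N$ is a limit in $\|\cdot\|_K$ of ANN models with $n$ states is*

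$$n=\min\{N,\,2d+2\}.$$

**Proof.** For (a), we apply Proposition 5 with (A1), (E1) and $\delta=1/2$. We select an accurate initial state and apply Proposition 1.

For (b), the same argument with (A2) shows that $2d+2$ states suffice, and $N$ states suffice by Proposition 1. Let $N'=\min\{N,2d+2\}$. If $N'=1$, there is nothing left to prove. Otherwise we apply Proposition 6 with $N'$ in place of $N$. Its model belongs to $\Phi_N$. Its input set is compact and satisfies $\mathcal H^{d+1}(K)=0$, because $\lceil N'/2\rceil-1\le d$. Hence fewer than $N'$ states do not suffice. $\square$

**Remark 1.** Part (a) applies to any PDE model whose output depends continuously on the input in $K$. Since the number of states does not depend on $N_y$, the output may be an entire discretized field.

**Remark 2.** The assumption on $K$ cannot be replaced by a bound on its topological dimension. Apply Proposition 6 on $[0,T/2]$, and extend its inputs by zero. Let $\theta\mapsto p(\theta)$ be a continuous map from the Cantor set in $[0,1]$ onto $\Delta$. Let $b\neq0$ be continuous and supported in $[T/2,T]$, with $|b|\le1$. The inputs $v_{p(\theta)}+\theta b$ form a set homeomorphic to the Cantor set, on which (12) still needs $N$ states.

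### 4.3. Approximation for arbitrary inputs

In the next result the ANNs do not depend on the input family, and no regularity in time is required of the inputs.

**Theorem 2.** *Let $U$ be compact, let $\varphi\in\Phi_N$, let $d\ge0$ be an integer and let $\Lambda,\varepsilon,\delta>0$. There are ANNs $\hat f\in\mathcal F_{2d+2}$, $\hat g\in\mathcal G_{2d+2}$ and a nonempty finite set $S\subset\mathbb R^{2d+2}$ with the following property. If $x_0$ is uniformly distributed in $S$ and $K$ is the image of any $\Lambda$-Lipschitz map $[0,1]^d\to\mathcal U$, then*

$$\mathbb P\big(\|\varphi-\varphi_{\hat f,\hat g,x_0}\|_K\le\varepsilon\big)\ge1-\delta.$$

*If $U$ contains a segment, this statement is false with fewer than $2d+2$ states, already for $N=2d+2$.*

**Proof.** We apply Proposition 5 with (A2), (E2) and $\varepsilon/4$, and then Proposition 1 with $\varepsilon/2$.

For the last claim, take $\varphi$, $K$ and $c$ from Proposition 6 with $N=2d+2$. For some $r$ and $\Lambda$, the set $K$ is a union of $r$ images of $\Lambda$-Lipschitz maps on $[0,1]^d$. Suppose that the statement held with fewer states, for $\varepsilon<c$ and $\delta<1/r$. Then some $x_0\in S$ would be accurate on all $r$ images, which contradicts Proposition 6. $\square$

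### 4.4. The output-inside-the-state case

Following [1], we now require $n\ge N_y$, $g=\pi$ and $x_0=(y_0,0)$, where $\pi$ extracts the first $N_y$ coordinates. Only $f$ is free.

We use the following case of Hirsch's theorem ([25]; see also [26]): *if $n>\nu$, every continuous map $\mathbb R^\nu\to\mathbb R^n$ can be approximated, uniformly on compact sets, by smooth immersions.* We also compress the reachable set towards the skeleton of a grid, in the manner of Federer and Fleming ([27]).

**Theorem 3.** *Let $U$ be compact, let $d\ge0$ be an integer and let $n=\max\{N_y,2d+3\}$.*

*(a) Let $K\subset\mathcal U$ be compact, with $\mathcal H^{d+1}(K)=0$. Every continuous model $\varphi$ on $K$ is a limit, in the norm $\|\cdot\|_K$, of models $\varphi_{\hat f,\pi,(y_0,0)}$ in which $\hat f\in\mathcal F_n$ is an ANN.*

*(b) Suppose that $U$ contains a segment. If $N_y\ge2d+2$, no smaller $n$ has property (a). If $N_y<2d+2$, no $n<2d+2$ has it. Both claims hold even if $\varphi$ is restricted to $\Phi_{2d+2}$.*

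**Proof.** (a) Let $\varepsilon>0$ and $\nu=2d+2$. Proposition 5 provides $f\in\mathcal F_\nu$, Lipschitz in $(x,u)$, and $g$, $x_0$ with $\|\varphi-\varphi_{f,g,x_0}\|_K\le\varepsilon$. Set $\bar g=(g,0):\mathbb R^\nu\to\mathbb R^n$. We shall approximate $\bar g$ by an embedding of the reachable set

$$R=\{x(t;u):t\in[0,T],\ u\in K\}.$$

By the Gronwall lemma, $R$ is a Lipschitz image of $[0,T]\times K$, and so it is compact. Cover $K$ by finitely many sets of diameter at most $r_\alpha\in(0,1]$, and for each $\alpha$ split $[0,T]$ into $\lceil T/r_\alpha\rceil$ equal intervals. For the resulting cover of $R$, the sum of the $(d+2)$-th powers of the diameters is at most a constant times $\sum_\alpha r_\alpha^{d+1}$. Hence $\mathcal H^{d+2}(R)=0$.

Let $E$ be a closed cube containing the 1-neighborhood of $R$. Choose $\beta\in(0,1)$ such that $|\bar g(x)-\bar g(x')|\le\varepsilon$ for $x,x'\in E$ with $|x-x'|\le\beta$.

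*Compression.* Every projection of $R$ onto $d+2$ coordinates has Lebesgue measure zero. Thus, for almost every $o\in\mathbb R^\nu$, no $x\in R$ has $d+2$ coordinates with $x_j\in o_j+\beta(\mathbb Z+\frac12)$. We fix such an $o$. By compactness there is $\kappa>0$ such that each $x\in R$ has at most $d+1$ coordinates within $\kappa$ of these values.

Let $\Sigma$ be the set of $x\in E$ with at most $d+1$ coordinates outside $o_j+\beta\mathbb Z$. It is compact and lies in finitely many affine subspaces of dimension $d+1$. Let $\Theta_\mu$ be the time-$\mu$ map of

$$\dot x_j=-\sin\big(2\pi(x_j-o_j)/\beta\big),\qquad j=1,\dots,\nu.$$

It is a diffeomorphism which moves points by at most $\beta/2$. As $\mu\to\infty$, the coordinates at distance at least $\kappa$ from the unstable equilibria converge uniformly to $o_j+\beta\mathbb Z$. Hence, for large $\mu$, the set $\Theta_\mu(R)$ lies in any prescribed neighborhood of $\Sigma$.

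*Embedding.* Since $n>\nu$, there is a smooth immersion $\Psi_0:\mathbb R^\nu\to\mathbb R^n$ with $|\Psi_0-\bar g|\le\varepsilon$ on $E$. Consider $\Psi(x)=\Psi_0(x)+Wx$, with $W\in\mathbb R^{n\times\nu}$.

Let $\Pi,\Pi'$ be two of the subspaces that cover $\Sigma$, possibly equal. For $x\in\Pi$, $x'\in\Pi'$ and $x\ne x'$, the map $(W,x,x')\mapsto\Psi(x)-\Psi(x')$ is a submersion, because its derivative in $W$ is onto. Its zero set is a manifold of dimension $n\nu+2d+2-n<n\nu$. The projection of this manifold onto the space of matrices has measure zero. So $\Psi$ is injective on $\Sigma$ for almost every $W$.

We choose such a $W$ so small that, on $E$, the map $\Psi$ is an immersion and $|\Psi-\bar g|\le2\varepsilon$. An immersion which is injective on a compact set is injective on a neighborhood of it. For large $\mu$, therefore, $\Gamma=\Psi\circ\Theta_\mu$ is an injective immersion near $R$, and hence bi-Lipschitz on $R$. Moreover $|\Gamma-\bar g|\le3\varepsilon$ on $R$. After adding to $\Gamma$ a constant of norm at most $4\varepsilon$, we have

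$$\Gamma(x_0)=(y_0,0),\qquad|\pi\Gamma(x(t;u))-(\varphi u)(t)|\le8\varepsilon\qquad\text{for }u\in K,\ t\in[0,T].$$

*The new dynamics.* The formula $\tilde f(\Gamma(x),u)=\nabla\Gamma(x)f(x,u)$ defines a Lipschitz map on $\Gamma(R)\times U$. We extend it componentwise to a Lipschitz map on $\mathbb R^n\times U$. For $u\in K$, its trajectory from $(y_0,0)$ is $\Gamma(x(t;u))$, by uniqueness. Proposition 1 with $g=\pi$ gives an ANN $\hat f$ with error at most $9\varepsilon$.

(b) For $N_y\ge2d+3$, the claim is the requirement $n\ge N_y$. For $N_y<2d+2$, it follows from Proposition 6. It remains to exclude $n=N_y=2d+2$.

Let $\tau=T/5$, and let $b_0,\dots,b_d$ be small, linearly independent continuous functions supported in $[0,\tau]$. Let $K$ consist of the inputs

$$v_{j,\theta}=jb_0+\sum_{i=1}^d\theta_ib_i,\qquad j\in\{1,2\},\quad\theta\in[-\tau,\tau]^d.$$

Let $\chi$ be continuous, with $\chi=0$ on $[0,\tau]$ and $\chi=1$ on $[2\tau,T]$. With zero blocks of length $d+1$, we set

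$$(\varphi v_{1,\theta})(t)=\chi(t)\,(t-3\tau,\theta,0),\qquad(\varphi v_{2,\theta})(t)=\chi(t)\,(0,t-3\tau,\theta).$$

This is a continuous model on $K$, since distinct inputs already differ on $[0,\tau]$.

Suppose that $e=\|\varphi-\varphi_{f,\pi,x_0}\|_K<\tau/4$ for some $f\in\mathcal F_{2d+2}$ and some $x_0$. For $w=(t,\theta,t',\theta')\in[-\tau,\tau]^{2d+2}$, define

$$H(w)=x(3\tau+t;v_{1,\theta})-x(3\tau-t';v_{2,-\theta'}).$$

Then $|H(w)-w|\le2e$. Brouwer's theorem, applied to $w\mapsto w-H(w)$, gives a point $w$ with $H(w)=0$, and hence $|t|\le2e$. Both inputs vanish from these times on, so the two states still coincide a time $\tau$ later. Their first components are then within $e$ of $\tau+t$ and of $0$, respectively. Thus $\tau\le4e$, a contradiction.

By Theorem 1, some model in $\Phi_{2d+2}$ is within $\tau/8$ of $\varphi$ on $K$. This model is at distance at least $\tau/8$ from every $\varphi_{f,\pi,x_0}$ with $2d+2$ states. $\square$

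**Remark 3.** Suppose that $U$ contains a segment. By Theorem 3, models $\dot y=\hat f(y,u)$ with no hidden variables approximate all continuous models on all compact sets with $\mathcal H^{d+1}(K)=0$ if and only if $N_y\ge2d+3$.

## 5. Conclusions and perspectives

We have shown that the number of states of an ANN model can be bounded in terms of the input set alone. On compact input sets with zero $(d+1)$-dimensional Hausdorff measure, $2d+2$ states suffice for every continuous causal model and every tolerance. When $U$ contains a segment, the value $N$ in [1] is replaced on these sets by the exact worst-case value $\min\{N,2d+2\}$. For ODE models and Lipschitz families, a random initial state removes the need to know the family in advance.

As in [1], the theorems are existence results. They give no bound on the number of neurons or on the weights, and they do not show that training finds these networks. The register (6) resolves scales of order $B^{-M}$, so it is not a practical numerical scheme. A natural next question is how the number of states grows when the Lipschitz constants of $f$ and $g$ are bounded. We also leave open whether the output-inside-the-state case needs $2d+2$ or $2d+3$ states when $N_y<2d+2$.
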